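# CONTROL ORDERS FOR GENERALIZED EQUILIBRIUM PROBLEMS AND STRICT PSEUDO-CONTRACTIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all orders in which finitely many strict pseudo-contractions may be used in the Mann iteration coupled with a generalized equilibrium step. An order that uses every mapping infinitely often gives weak convergence to a common solution, for all consistent data and all parameter sequences in the usual ranges, if and only if it avoids a combinatorial configuration that we call a relay. For every order with a relay we construct an infinite-dimensional example, with firmly nonexpansive mappings and a two-valued resolvent parameter, whose iterates have no weak limit. The admissible orders include many with unbounded gaps, and for three mappings they form a non-Borel set. Sufficiency extends to asymptotically strict pseudo-contractions with summable excess constants, provided each use of a mapping lies within a fixed distance of another use of it.

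*2020 Mathematics Subject Classification.* 47J26, 47H09, 47J25, 03E15.

*Key words and phrases.* Generalized equilibrium problem, strict pseudo-contraction, control order, unrestricted product, weak convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone: $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ with $\alpha>0$. We write $\Omega$ for the set of $z\in C$ that solve the generalized equilibrium problem
$$F(z,y)+\langle Az,y-z\rangle\ge0,\qquad\forall y\in C.$$

For $0\le\kappa<1$, a mapping $T:C\to C$ is a *$\kappa$-strict pseudo-contraction* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2 .$$
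It is an *asymptotically* $\kappa$-strict pseudo-contraction if each $T^n$ satisfies this inequality with $k_n^2\|x-y\|^2$ in place of $\|x-y\|^2$, where $1\le k_n\to1$.

An *order* is a sequence $i(0),i(1),\dots$ in $\{1,\dots,N\}$ that takes every value infinitely often. We say that the index $i(n)$ is *used* at step $n$. Given $T_1,\dots,T_N:C\to C$ and $x_0\in C$, consider
$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)T_{i(n)}x_n,\\ x_{n+1}=J_{\lambda_n}(y_n-\lambda_nAy_n),\end{cases}\tag{1.1}$$
where $J_\lambda$ is the resolvent of $F$ (Lemma 2.1). The parameters satisfy, for some $\varepsilon>0$,

(B1) $\kappa+\varepsilon\le\alpha_n\le1-\varepsilon$;

(B2) $\varepsilon\le\lambda_n\le2\alpha-\varepsilon$.

Put $\mathcal F=\Omega\cap\bigcap_a\operatorname{Fix}(T_a)$. Building on Takahashi and Takahashi [14] and Qin et al. [13], Liu stated the following result.

**Theorem 1.1** ([12, Corollary 3.2]). *Let $T_1,\dots,T_N$ be $\kappa$-strict pseudo-contractions with $\mathcal F\ne\emptyset$, and assume (B1) and (B2). For the cyclic order $1,\dots,N,1,\dots,N,\dots$, the sequence (1.1) converges weakly to a point of $\mathcal F$.*

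The main theorem of [12] is the corresponding statement for asymptotically strict pseudo-contractions, with $h$-th powers used in the $h$-th cycle.

The role of the order has a long history. The standard hypothesis, going back to Browder [4], is that every index recurs with bounded gaps. For linear orthogonal projections, Amemiya and Ando [1] proved weak convergence for every order. Bruck [5] and Dye and Reich [7] obtained nonlinear results for arbitrary orders in special cases, among them three metric projections. Tseng [15] treated quasi-cyclic orders, whose gaps may grow slowly, in finite dimensions. All of these are sufficient conditions. For (1.1) we give a condition that is also necessary.

**Definition 1.2.** An order *has a relay* if there are a set $S$ of indices and a sequence $b_1,b_2,\dots$ in $S$, taking every value in $S$ infinitely often, with the following property. For every $M$ there are consecutive finite intervals of steps $W_1,\dots,W_M$ such that

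(R1) $b_j$ is used at least $M$ times in $W_j$, for $j\le M$;

(R2) some index of $S$ is not used in $W_j\cup W_{j+1}$, for $j<M$.

The model case is the concatenation of the words $1^k2^k3^k$, $k\ge1$, where $a^k$ denotes $k$ consecutive uses of $a$.

We prove that the conclusion of Theorem 1.1 holds for all data and parameters exactly when the order has no relay (Theorem 3.1). In the necessity part the order is prescribed, while the data and the sequence $\lambda_n$ are constructed. We then extend sufficiency to the scheme with powers, under a pairing condition on the order (Theorem 3.2). Finally, for $N=3$ we show that no Borel condition can replace Definition 1.2 (Corollary 3.4).

The counterexamples use slow motion along successive quarter circles. This idea comes from the examples of failure of *strong* convergence due to Hundal [8] and to Kopecká and Paszkiewicz [11]; see also [2]. Here the iterates must also return to the same place infinitely often, and must do so on a timetable imposed by the order.

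## 2. Preliminaries

**Lemma 2.1** ([3], [6]). *For $\lambda>0$ and $x\in H$ there is exactly one point $J_\lambda x=z\in C$ such that $\lambda F(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $J_\lambda$ is firmly nonexpansive.*

In particular, $\Omega$ is the fixed point set of $J_\lambda(I-\lambda A)$, so it is closed.

**Lemma 2.2** ([10]; see [12, Lemmas 2.4 and 2.7]). *Let $T:C\to C$ be an asymptotically $\kappa$-strict pseudo-contraction with a fixed point and $\sum(k_n-1)<\infty$. Then the powers of $T$ have a common Lipschitz constant, and $I-T$ is demiclosed at zero.*

For a $\kappa$-strict pseudo-contraction, demiclosedness follows from Browder's principle, because $\kappa I+(1-\kappa)T$ is nonexpansive.

The next lemma contains the sufficiency argument. As in [5] and [7], we follow a weak cluster point until a mapping that does not fix it is used.

**Lemma 2.3.** *Let the order have no relay, and let $C_1,\dots,C_N\subset H$ be closed sets with a common point. Suppose that $\{x_n\}$ satisfies:*

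(P1) *$\|x_{n+1}-w\|\le(1+\epsilon_n)\|x_n-w\|$ for all $w\in C_{i(n)}$, where $\epsilon_n\ge0$ and $\sum\epsilon_n<\infty$;*

(P2) *$x_{n+1}-x_n\to0$;*

(P3) *if a subsequence $x_{n_k}$ converges weakly to $q$ and $i(n_k)=a$ for all $k$, then $q\in C_a$.*

*Then $\{x_n\}$ converges weakly to a point of $\bigcap_aC_a$.*

*Proof.* Translate so that $0\in\bigcap_aC_a$. Then $\|x_n\|$ converges by (P1).

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. A *time* is a sequence of steps $\mathbf n=(n_k)$ with $\lim_{\mathcal U}n_k=\infty$. Times are identified and compared modulo $\mathcal U$, so they are linearly ordered. Operations such as "the next use of $a$" are performed coordinatewise.

Let $q(\mathbf n)$ be the weak $\mathcal U$-limit of $x_{n_k}$, and let $i(\mathbf n)=\lim_{\mathcal U}i(n_k)$. The weak topology is metrizable on bounded subsets of the closed span of $\{x_n\}$, so (P2) and (P3) give
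$$q(\mathbf n+1)=q(\mathbf n)\in C_{i(\mathbf n)}.\tag{2.1}$$

Call an index *heavy* in $[\mathbf m,\mathbf n)$ if its number of uses in $[m_k,n_k)$ tends to infinity along $\mathcal U$. If $w\in C_a$ for every such index $a$, then
$$\langle q(\mathbf n),w\rangle\ge\langle q(\mathbf m),w\rangle.\tag{2.2}$$
Indeed, (P1) applies to $w$ at all but boundedly many of the intervening steps, and the other steps tend to zero by (P2). Hence $\lim_{\mathcal U}\|x_{n_k}-w\|\le\lim_{\mathcal U}\|x_{m_k}-w\|$, and we expand the squares.

We prove the following claim by induction on $|U|$. *If $I$ is an order-convex set of times on which $i$ takes values in $U$, then:*

(a) *$\|q\|$ is nondecreasing on $I$;*

(b) *$q(\mathbf n_l)$ converges strongly for every nondecreasing sequence $\mathbf n_l$ in $I$.*

The case $U=\emptyset$ is vacuous. For $\mathbf m\in I$ put $\mathbf v_0=\mathbf m$, and let $\mathbf v_{l+1}$ be the least time such that $[\mathbf v_l,\mathbf v_{l+1})$ uses every index of $U$. Call $V_l=[\mathbf v_l,\mathbf v_{l+1}]$ a *round*, and put $E(\mathbf m)=\bigcup_lV_l$. Without its last two times, a round omits an index of $U$. By induction and (2.1), both (a) and (b) hold on each $V_l\cap I$.

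*Step 1. If $E(\mathbf m)\subset I$, there is $w(\mathbf m)\in\bigcap_{a\in U}C_a$ with $\sup_{\mathbf n\in V_l}\|q(\mathbf n)-w(\mathbf m)\|\to0$ as $l\to\infty$.*

The function $\|q\|$ is nondecreasing on $E(\mathbf m)$. Let $r$ be its supremum there. Let $S\subset U$ consist of the indices that are heavy in infinitely many rounds. After discarding finitely many rounds, no other index is heavy in any round. Put $C_S=\bigcap_{a\in S}C_a$, with $C_\emptyset=H$, and let $Q_l$ be the norm closure of $q(V_l)$.

Suppose that there is $w_l\in Q_l\cap C_S$ for infinitely many $l$. For $\mathbf n$ in any round after $V_l$, (2.2) gives $\langle q(\mathbf n),w_l\rangle\ge\|w_l\|^2$. Therefore
$$\|q(\mathbf n)-w_l\|^2\le r^2-\|w_l\|^2\longrightarrow0\qquad(l\to\infty).$$
Thus $q$ has a strong limit along $E(\mathbf m)$. Every round uses all of $U$, so (2.1) puts this limit in $\bigcap_{a\in U}C_a$.

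Otherwise we may assume that $Q_l\cap C_S=\emptyset$ for all $l$. We show that the order then has a relay. Start with $\mathbf t_0=\mathbf v_0$. Given $\mathbf t_j$, choose $a_j\in S$ maximizing $d(q(\mathbf t_j),C_a)$, and let $\mathbf t_{j+1}\in E(\mathbf m)$ be the next use of $a_j$. By (2.1),
$$0<\max_{a\in S}d(q(\mathbf t_j),C_a)\le\|q(\mathbf t_{j+1})-q(\mathbf t_j)\|.$$
If the $\mathbf t_j$ eventually stayed in one round $V_l$, then (b) on that round would produce a point of $Q_l\cap C_S$. So they are cofinal in $E(\mathbf m)$.

Since $q(\mathbf t_j)\notin C_{a_j}$, (2.1) shows that the distance from $\mathbf t_j$ to the nearest use of $a_j$, on either side, tends to infinity along $\mathcal U$. We can therefore split $[\mathbf t_j,\mathbf t_{j+1})$ into two blocks whose lengths tend to infinity, such that both omit $a_j$ and the second also omits $a_{j+1}$. List all these blocks as $\mathbf W_1,\mathbf W_2,\dots$. Any two adjacent blocks omit a common index of $S$.

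Each block meets finitely many rounds, and each round meets finitely many blocks. Hence every block has a heavy index, all heavy indices belong to $S$, and every index of $S$ is heavy in infinitely many blocks. Choose $b_j$ heavy in $\mathbf W_j$ so that every index of $S$ is chosen infinitely often. For each $M$, the $k$-th coordinates of $\mathbf W_1,\dots,\mathbf W_M$ satisfy (R1) and (R2) for $\mathcal U$-almost all $k$. This contradiction proves Step 1.

*Step 2. Completion of the induction.* Let $\mathbf m\le\mathbf n$ belong to $I$. If $\mathbf n\in E(\mathbf m)$, then $\|q(\mathbf m)\|\le\|q(\mathbf n)\|$ by (a) on the rounds. Otherwise $E(\mathbf m)\subset I$. By (2.2) and Step 1, $w=w(\mathbf m)$ then satisfies $\langle q(\mathbf n),w\rangle\ge\|w\|^2\ge\|q(\mathbf m)\|^2$, so
$$\|q(\mathbf n)-w(\mathbf m)\|^2\le\|q(\mathbf n)\|^2-\|q(\mathbf m)\|^2.\tag{2.3}$$
This proves (a).

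For (b), suppose first that a tail of the sequence lies in some $E(\mathbf n_l)$. Then it either ends in one round or is cofinal in $E(\mathbf n_l)$, and convergence follows from the induction hypothesis or from Step 1. In the remaining case, (2.3) shows for every $l$ that a tail of the sequence $q(\mathbf n_j)$ lies in a ball of squared radius $\sup_j\|q(\mathbf n_j)\|^2-\|q(\mathbf n_l)\|^2$. This tends to zero, which proves (b).

*Step 3. Conclusion.* Take all indices and all times. For any $\mathbf m$, the point $w=w(\mathbf m)$ belongs to $\bigcap_aC_a$, so $\langle x_n,w\rangle$ converges by (P1). Its limit is $\|w\|^2$ by Step 1. Hence
$$\|q(\mathbf m)-w\|^2=\|q(\mathbf m)\|^2-\|w\|^2\le0 .$$
So every weak cluster point $w$ lies in $\bigcap_aC_a$ and satisfies $\langle x_n,w\rangle\to\|w\|^2$. For two cluster points $w,w'$ this gives $\|w\|^2=\langle w,w'\rangle=\|w'\|^2$, and so $w=w'$. $\square$

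The next lemma supplies the polygonal paths that the divergent iterates will follow.

**Lemma 2.4.** *Let $(a_j)_{j\ge1}$ and $(b_j)_{j\ge1}$ be sequences in a finite set $S$, with every element of $S$ occurring infinitely often in $(b_j)$. Let $0<\delta\le1/10$. There are a separable Hilbert space $H_0$, a unit vector $e_0\in H_0$ and, for each $k\ge1$, points*
$$0=w_0^k,\ w_1^k,\ \dots,\ w^k_{m_k},\ \bar w^k\qquad(m_k\ge2)$$
*of norm at most $3$ such that, with $u_j^k=w_j^k-w_{j-1}^k$:*

(1) *$\langle w_1^k,e_0\rangle=1$ and $\|w_{m_k}^k-\bar w^k\|\le4\delta2^{-k}$;*

(2) *for $k\le k'$ we have $\langle u_j^k,\bar w^{k'}\rangle\ge0$, and $\langle u_j^k,w_l^{k'}\rangle\ge0$ whenever $b_j\ne a_l$;*

(3) *for $k<k'$, the vector $\bar w^k$ is orthogonal to $\bar w^{k'}$ and to all $w_l^{k'}$.*

*Proof.* Let $H_0$ have an orthonormal basis consisting of $e_l$ $(l\ge0)$, $f_k$ $(k\ge1)$ and $g_{s,a}$ $(s\ge1,\ a\in S)$. A vector is *nonnegative* if all its coordinates are nonnegative.

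*Step 1. The underlying paths.* Let $\gamma^k:[0,k+2]\to H_0$ take the values $e_0,\dots,e_k,e_k,f_k$ at $0,1,\dots,k+2$. It is constant on $[k,k+1]$ and runs uniformly along a quarter circle on each of the other unit intervals.

Divide each interval $[l-1,l]$ into $2^{l+2}$ equal parts, with division points $0=t_0<t_1<\cdots$. Define $s_k$ by $t_{s_k}=k+2$, and put
$$\theta_s=\tfrac\pi2(t_s-t_{s-1}),\qquad\rho_0=1,\qquad\rho_s=(1+\theta_s^2)\rho_{s-1}.$$
Since $\sum\theta_s^2=\pi^2/16<\log2$, we have $\rho_s<2$. Also $\rho_s\cos\theta_s>\rho_{s-1}$. With $\epsilon_k=\delta2^{-k}$ and $s\le s_k$, define
$$p_s^k=\rho_s\big(\gamma^k(t_s)+\epsilon_k(e_{k+1}+e_{k+2})\big),\qquad v_s^k=p_s^k-p_{s-1}^k.$$
We claim that there are numbers $\mu_s>0$ such that, for $k\le k'$,
$$\langle v_s^k,p_{s'}^{k'}\rangle\ge0\quad(s'\ge s),\qquad\langle v_s^k,p_{s'}^{k'}\rangle\ge\mu_s\quad(s'=s-1,s).\tag{2.4}$$

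The vector $v_s^k$ is the sum of $\rho_{s-1}(\gamma^k(t_s)-\gamma^k(t_{s-1}))$ and the nonnegative vector $(1-\rho_{s-1}/\rho_s)p_s^k$. The first summand is orthogonal to $e_{k'+1}$ and $e_{k'+2}$. If it is nonzero, it is a multiple of a chord of a quarter circle starting at some basis vector $e$. For $s'\ge s$, the point $\gamma^{k'}(t_{s'})$ either lies further along that quarter circle or is nonnegative with $e$-coordinate zero. This proves the first inequality.

For the second, let $[t_{s-1},t_s]\subset[l-1,l]$. If $k'=k$ or $l\le k$, the two curves agree on this interval, and the inner product is at least $\rho_s\cos\theta_s-\rho_{s-1}$. Otherwise $k'>k$ and $l\in\{k+1,k+2\}$. Then the first summand contributes zero, and the second contributes at least $(\rho_s-\rho_{s-1})\epsilon_k\ge(\rho_s-\rho_{s-1})\epsilon_l$. Both bounds depend only on $s$, which proves (2.4).

*Step 2. The polygons.* We add small coordinates that record the index $a_j$. Put $d=|S|$ and
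$$Z_s=\operatorname{span}\{g_{s,a}:a\in S\},\qquad\mathbf 1_s=\sum_ag_{s,a},\qquad\chi_{s,b}=g_{s,b}-\mathbf 1_s/d .$$
Choose $0<\eta_s\le\delta2^{-s}/d$ with $d\eta_s^2\le\mu_{s+1}/2$. Terms with $s=0$ are understood to be zero.

Starting from $j_0=1$, put $\Lambda_s=15dj_{s-1}/\eta_s$, and choose an integer $P_s$ with
$$\Lambda_s/P_s\le\eta_s,\qquad\Lambda_s^2/P_s\le\mu_s/2 .$$
Then choose $j_s>j_{s-1}$ and *select* $dP_s$ integers $j\in(j_{s-1},j_s]$ along which $b_j$ runs $P_s$ times through a fixed list of $S$.

For $j\ge1$ let $\tau_j\in\bigoplus_sZ_s$ have $Z_s$-component
$$\frac{\eta_s}{j_{s-1}}\,(j\mathbf 1_s-g_{s,a_j})\quad\text{if }j<j_{s-1},\qquad\eta_s\mathbf 1_s\quad\text{if }j\ge j_{s-1}.$$
The vectors $\tau_1$ and $\tau_j-\tau_{j-1}$ are nonnegative. Put
$$Y_{s,b}^k=v_s^k-\eta_{s-1}\mathbf 1_{s-1}+\Lambda_s\chi_{s,b},\qquad m_k=j_{s_k},\qquad\bar w^k=\rho_{s_k}f_k .$$
Define $u_1^k=p_0^k+\tau_1$. For $j_{s-1}<j\le j_s$ with $s\le s_k$, define
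$$u_j^k=\tau_j-\tau_{j-1}+\begin{cases}Y^k_{s,b_j}/(dP_s)&\text{if $j$ is selected},\\0&\text{otherwise}.\end{cases}$$

Because $\sum_b\chi_{s,b}=0$, the point $w_j^k$ has the following components when $j_{s-1}\le j\le j_s$:

- its component in the span of the $e$'s and $f$'s lies on $[p_{s-1}^k,p_s^k]$;
- its $Z_{s'}$-component is zero for $s'<s-1$, and is that of $\tau_j$ for $s'>s$;
- its $Z_{s-1}$-component lies on $[0,\eta_{s-1}\mathbf 1_{s-1}]$;
- its $Z_s$-component is within $\Lambda_s/P_s$ of $\eta_s\mathbf 1_s$.

At $j=j_s$, the first component is $p_s^k$, the $Z_{s-1}$-component is zero and the $Z_s$-component is $\eta_s\mathbf 1_s$.

Thus all vertices are nonnegative, and every $Z_s$-component has norm at most $2\delta2^{-s}$. The norm bound and (1) follow. The coordinate along $f_k$ is nondecreasing on the $k$-th polygon and vanishes on all the others. This gives (3) and the first part of (2).

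*Step 3. The remaining inequality.* Since the vertices are nonnegative, it suffices to prove $\langle Y_{s,b}^k,w_l^{k'}\rangle\ge0$ for $k\le k'$ and $a_l\ne b$.

If $l<j_{s-1}$, then
$$\Lambda_s\langle\chi_{s,b},w_l^{k'}\rangle=\frac{\Lambda_s\eta_s}{dj_{s-1}}=15 .$$
The rest of $Y_{s,b}^k$ has norm at most $5$, so it contributes at least $-15$.

If $j_{s-1}\le l\le j_s$, then by (2.4) the inner product is at least $\mu_s-d\eta_{s-1}^2-\Lambda_s^2/P_s\ge0$.

If $l>j_s$, the $Z_{s-1}$-component of $w_l^{k'}$ is zero and its $Z_s$-component is a multiple of $\mathbf 1_s$. Only $v_s^k$ contributes, and (2.4) applies. $\square$

The last lemma allows us to prescribe the iterates approximately.

**Lemma 2.5.** *Let $B,B_0$ be bounded skew-adjoint operators. Let $T$ be the resolvent, with parameter $1$, of $(x,y)\mapsto2\langle Bx,x-y\rangle$ on $C$, and let $J_\lambda$ be the resolvent of $(x,y)\mapsto\langle B_0x,x-y\rangle$. Suppose that $z\in C$ and $\langle\nu,y-z\rangle\ge0$ for all $y\in C$. Put $v=Bz+\nu$ and $D=v+\lambda B_0z$. Then, for $x\in C$ and $x^+=J_\lambda\big(\frac12(x+Tx)\big)$,*
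$$\|x^+-z-D\|^2\le\|x-z\|^2+2\|v\|^2+\|D\|^2.$$

*Proof.* Both bifunctions satisfy (A1)–(A4). Note that
$$\|Y\|^2\le\langle X+V,Y\rangle\quad\Longrightarrow\quad\|Y-V\|^2\le\|X\|^2+\|V\|^2,\tag{2.5}$$
since the hypothesis gives $\|Y-V\|^2\le2\langle X,Y\rangle-\|Y\|^2+\|V\|^2$.

Test the inequality defining $Tx$ at $z$. Skewness and the assumption on $\nu$ give $\|Tx-z\|^2\le\langle x-z+2v,Tx-z\rangle$. By (2.5) and convexity, $y=\frac12(x+Tx)$ satisfies
$$\|y-z-v\|^2\le\|x-z\|^2+2\|v\|^2 .$$
In the same way $\|x^+-z\|^2\le\langle(y-z-v)+D,x^+-z\rangle$. Apply (2.5) once more. $\square$

## 3. Main results

**Theorem 3.1.** *For an order on $\{1,\dots,N\}$, the following are equivalent.*

(i) *The order has no relay.*

(ii) *For all $H,C,F,A$ as in Section 1, all $\kappa\in[0,1)$, all $\kappa$-strict pseudo-contractions $T_1,\dots,T_N:C\to C$ with $\mathcal F\ne\emptyset$, all $x_0\in C$ and all parameters satisfying (B1) and (B2), the sequence (1.1) converges weakly to a point of $\mathcal F$.*

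*If the order has a relay, there is an example with $0\in\mathcal F$ in which (1.1) has no weak limit. In this example $H$ is separable, $C$ is a cone, $F(x,y)=\langle B_0x,x-y\rangle$ with $B_0$ bounded and skew-adjoint, $A=0$, every $T_a$ is firmly nonexpansive, $\alpha_n=1/2$ and $\lambda_n\in\{1,2\}$.*

*Proof.* **(i) implies (ii).** We verify the hypotheses of Lem 2.3 for $C_a=\Omega\cap\operatorname{Fix}(T_a)$, using the estimates of [12] and [14]. For $w\in C_{i(n)}$, (B1) gives
$$\|y_n-w\|^2\le\|x_n-w\|^2-\varepsilon^2\|x_n-T_{i(n)}x_n\|^2.\tag{3.1}$$
Firm nonexpansiveness of $J_{\lambda_n}$ and (B2) give
$$\|x_{n+1}-w\|^2\le\|y_n-w\|^2-\varepsilon^2\|Ay_n-Aw\|^2-\|y_n-x_{n+1}-\lambda_n(Ay_n-Aw)\|^2.\tag{3.2}$$
This proves (P1). Summing with $w\in\mathcal F$ shows that $x_n-T_{i(n)}x_n\to0$ and $y_n-x_{n+1}\to0$, which proves (P2).

Let $x_{n_k}\rightharpoonup q$ with $i(n_k)=a$. Demiclosedness gives $T_aq=q$. For $y\in C$, (A2) and the monotonicity of $A$ give
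$$F(y,x_{n+1})\le\langle Ay,y-x_{n+1}\rangle+o(1).$$
Hence $F(y,q)\le\langle Ay,y-q\rangle$ by (A4). Apply this at $y_t=ty+(1-t)q$. By (A1) and (A4),
$$0\le F(y_t,y)+(1-t)\langle Ay_t,y-q\rangle .$$
Letting $t\downarrow0$ and using (A3) gives $q\in\Omega$. So (P3) holds, and Lemma 2.3 applies.

**Construction for an order with a relay.** Let $S$ and $(b_j)$ be as in Definition 1.2. A diagonal argument gives one sequence $(a_j)$ in $S$ such that, for every $M$, the intervals can be chosen with $a_j$ absent from $W_j\cup W_{j+1}$ for all $j<M$.

Fix a small $\delta\le1/10$ and apply Lemma 2.4. Below, $K$ denotes absolute constants, and $\delta_E=\delta2^{-E}$. Let $c_0,c_1,\dots$ be the standard basis of $\ell_2$, and put
$$H=H_0\oplus\ell_2,\qquad C=\{x\in H:\langle x,c_l\rangle\ge0\text{ for all }l\}.$$
For orthonormal vectors $c,u$, write $(c\wedge u)x=\langle x,c\rangle u-\langle x,u\rangle c$. Then $\exp(\phi\,c\wedge u)$ rotates $c$ towards $u$ through the angle $\phi$.

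We shall construct a reference sequence in $C$,
$$z_n=q_n+\varrho_n\xi_n,\qquad q_n\in H_0,\quad\|q_n\|\le3,\quad\varrho_n=\sqrt{36-\|q_n\|^2}\ge5,$$
with $\xi_n$ a unit vector in $\ell_2$ and $z_0=6c_0$. The point $q_n$ traverses the polygons, returning to $0$ after each one. The vector $\xi_n$ acts as a clock that tells the fixed mappings $T_a$ which move to make.

*Step 1. The clock.* The steps are divided into turn $1$, pause $1$, turn $2$, pause $2$, and so on. Pauses may be empty.

Turn $l$ has an integer *level* $r_l\ge5$ and lasts $4^{r_l}$ steps. In it, $z_{n+1}=\exp(G_n)z_n$ with
$$G_n=\Theta_l:=\tfrac\pi24^{-r_l}\,c_{l-1}\wedge c_l .$$
So $q_n$ is constant and $\xi_n$ moves from $c_{l-1}$ to $c_l$.

During pause $l$ we have $\xi_n=c_l$. An *idle* pause has $G_n=0$. A *working* pause comes with a unit vector $\hat u_l\in H_0$, a number $\omega_l\ge0$ and a set of *assigned* indices. In it,
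$$G_n=\omega_l\,c_l\wedge\hat u_l\ \text{ if $i(n)$ is assigned},\qquad G_n=0\ \text{ otherwise}.$$
In both cases $z_{n+1}=\exp(G_n)z_n$, apart from small jumps specified below.

Given levels $5\le r\le r'$, any interval of length $\ell\ge3\cdot4^{r'}$ can be filled by a *bridge*, as follows. Let $R\ge r'$ be least with $8^R\ge\ell$. Use turns of levels
$$r,\ r+1,\ \dots,\ R,\ R,\ R-1,\ \dots,\ r',$$
and put all the remaining steps in an idle pause between the two turns of level $R$. The turns fit, since their total length is less than $3\cdot4^R\le\ell$. For $R>r'$, the last inequality follows from $\ell>8^{R-1}$.

*Step 2. The episodes.* We define consecutive episodes $E=1,2,\dots$, with levels $r(0)\le r(1)\le\cdots$, where $r(0)\ge5$ and $2^{-r(0)}\le\delta$. Episode $E$ starts at step $t_E$, with $t_1=0$. It consists of bridges alternating with working pauses, and it ends with a working pause. Its first bridge goes from level $r(E-1)$ to level $r=r(E)$, and the others go from $r$ to $r$.

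*Episode $E=2k-1$ traverses the $k$-th polygon.* Put $m=m_k$ and $\epsilon=\delta_E/m$. Choose an integer $P$, and then the level $r$, so large that
$$(1+t_E)\sqrt{m/P}\le\delta_E,\qquad mP2^{-r}\le\delta_E,\qquad(1+\epsilon)^{2^r}>2\cdot8^r+1.\tag{3.3}$$
Take relay intervals with $M>\max\{m,\ t_E+3(P+1)8^r\}$. In each $W_j$ with $j\le m$, call the uses of $b_j$ numbered $t_E+3p8^r$, $1\le p\le P$, *centres*.

For a given centre, let $N_h$ count the uses of $b_j$ within distance $h4^r$ of it. Then $N_0=1$ and $N_{2^r}\le2\cdot8^r+1$. By (3.3), some $h<2^r$ satisfies
$$N_{h+1}\le(1+\epsilon)N_h.\tag{3.4}$$
The steps within distance $h4^r$ of the centre form a working pause, to which we assign the single index $b_j$. These pauses lie in the corresponding $W_j$ and have length at most $2\cdot8^r$. They are separated from each other, and from $t_E$, by at least $8^r$ steps. Fill the gaps with bridges.

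In each of the $P$ pauses in $W_j$ we move $q_n$ by $u_j^k/P$. To do so, choose $\hat u_l$ with $u_j^k=\|u_j^k\|\hat u_l$, and put $\omega_l=\phi_l/N_h$, where $\phi_l$ is the required angle of rotation. The derivative of $\langle q,\hat u_l\rangle$ with respect to this angle is $\varrho\ge5$. Hence
$$\omega_lN_h=\phi_l\le2/P.\tag{3.5}$$
For steps of this episode we now have $q_n=0$ before $W_1$, and $q_n\in[w_{j-1}^k,w_j^k]$ in $W_j$.

At the last step of the episode, replace the resulting point $w_m^k$ by $\bar w^k$ and adjust $\varrho$ accordingly. This *jump* changes $z$ by at most $8\delta2^{-k}$.

*Episode $E=2k$ returns to $0$.* Choose $r$ with
$$8^{-r}(t_E+4^{r+1})\le\delta_E.\tag{3.6}$$
Use one bridge of length $3\cdot4^r$, followed by one working pause of length $8^r$ to which all indices are assigned. Take $\hat u_l=-\bar w^k/\|\bar w^k\|$, and choose $\omega_l\le8^{-r}$ so that $q_n$ moves from $\bar w^k$ to $0$.

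*Step 3. The data.* Define
$$R_1=\sum_{l\text{ odd}}\Theta_l,\qquad R_2=\sum_{l\text{ even}}\Theta_l,\qquad L_a=\sum_{l:\ a\text{ assigned to pause }l}\omega_l\,c_l\wedge\hat u_l .$$
These operators are bounded and skew-adjoint, because each $R_\lambda$ acts on mutually orthogonal planes and $\sum\omega_l^2<\infty$. Put
$$B_0=R_2-R_1,\qquad B_a=2R_1-R_2+L_a .$$
Then
$$B_a+\lambda B_0=R_\lambda+L_a\qquad(\lambda=1,2).\tag{3.7}$$

Let $T_a$ be the resolvent of Lemma 2.5 for $B=B_a$. Take $F(x,y)=\langle B_0x,x-y\rangle$, $A=0$, $\alpha_n=1/2$ and $x_0=z_0$. During turn $l$ and pause $l$, put $\lambda_n=1$ if $l$ is odd and $\lambda_n=2$ if $l$ is even. Conditions (B1) and (B2) hold with $\kappa=0$ and $\alpha=2$, and $0\in\mathcal F$.

*Step 4. The reference sequence is an approximate orbit.* We find nonnegative vectors $\nu_n\in\ell_2$, orthogonal to $z_n$, such that
$$D_n:=(R_{\lambda_n}+L_{i(n)})z_n+\nu_n=G_nz_n+\zeta_n,\qquad\sum_n\|\zeta_n\|\le K\delta.\tag{3.8}$$

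In turn $l$ we have $R_{\lambda_n}z_n=G_nz_n$. In pause $l$, the vector $R_{\lambda_n}z_n$ is a negative multiple of $c_{l-1}$, and we cancel it by a term of $\nu_n$.

It remains to treat the terms $\omega_l(c_l\wedge\hat u_l)z_n$ for which $i(n)$ is assigned to pause $l$. Inside pause $l$ this term is $G_nz_n$. Outside pause $l$ and its two adjacent turns, $\langle z_n,c_l\rangle=0$, so the term equals
$$-\omega_l\langle q_n,\hat u_l\rangle c_l.\tag{3.9}$$

First let pause $l$ belong to episode $E=2k-1$, with assigned index $b_j=i(n)$. There are three cases.

(a) Step $n$ lies in one of the two adjacent turns. Both have length $4^r$, so by (3.4) and (3.5) these terms have total norm at most $12\epsilon/P$. The $mP$ pauses of the episode contribute at most $12\delta_E$ to $\sum\|\zeta_n\|$.

(b) We have $n<t_E$. The vectors (3.9) belonging to episode $E$ are orthogonal, so their sum has norm at most $6\sqrt{m/P}$. By (3.3), all such steps together contribute at most $6\delta_E$.

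(c) We have $n\ge t_E$, outside the pause and its adjacent turns. Then either $q_n\in[0,\bar w^{k'}]$ or $q_n\in[w_{h-1}^{k'},w_h^{k'}]$, for some $k'\ge k$. In the second case $n$ lies in the interval $W_h$ of episode $2k'-1$. This interval omits $a_h$, and also $a_{h-1}$ if $h>1$, so $b_j=i(n)$ differs from these indices. Lemma 2.4(2) now gives $\langle q_n,\hat u_l\rangle\ge0$ in either case. We cancel (3.9) by a term of $\nu_n$.

Next let pause $l$ belong to episode $E=2k$. After turn $l+1$, the term (3.9) vanishes by Lemma 2.4(3). Up to the end of that turn there are $t_E+4^{r+1}$ steps outside the pause. By (3.6) they contribute at most $6\delta_E$. This proves (3.8).

We also need the estimate
$$\sum_n\big(\|R_1z_n\|^2+\|R_2z_n\|^2+\|G_n\|^2\big)\le K\delta.\tag{3.10}$$
Adjacent levels differ by at most one. Hence $\|R_\lambda z_n\|\le K4^{-r_l}$ throughout turn $l$ and pause $l$, which together last at most $3\cdot8^{r_l}$ steps. Their contribution to the first two sums is at most $K2^{-r_l}$. The same bound holds for $\sum\|G_n\|^2$ over turn $l$.

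A bridge uses each level at most twice. So a bridge starting at level $r$, with the pause following it, contributes at most $K2^{-r}$ to these terms. By (3.3) and (3.6), episode $E$ contributes at most $K\delta_{E-1}$. Finally, $\sum\|G_n\|^2$ over the working pauses of episode $E$ is at most $4m/P$ if $E$ is odd and at most $8^{-r}$ if $E$ is even. This proves (3.10).

*Step 5. Divergence.* Put $v_n=B_{i(n)}z_n+\nu_n$. By (3.7), $D_n=v_n+\lambda_nB_0z_n$. Equations (3.8) and (3.10) give
$$\sum_n\big(2\|v_n\|^2+\|D_n\|^2\big)\le K\delta .$$
We have $\|\exp(G_n)z_n-z_n-G_nz_n\|\le3\|G_n\|^2$, and the jumps have total size at most $8\delta$. Hence also
$$\sum_n\|z_{n+1}-z_n-D_n\|\le K\delta .$$
Since $\langle\nu_n,y-z_n\rangle\ge0$ for $y\in C$, Lemma 2.5 gives
$$\|x_{n+1}-z_{n+1}\|\le\big(\|x_n-z_n\|^2+2\|v_n\|^2+\|D_n\|^2\big)^{1/2}+\|z_{n+1}-z_n-D_n\|.$$
By induction, $\sup_n\|x_n-z_n\|\le\sqrt{K\delta}+K\delta$, which is less than $1/3$ for small $\delta$.

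Now $\langle z_n,e_0\rangle=1$ whenever $q_n=w_1^k$, and $\langle z_n,e_0\rangle=0$ whenever $q_n=0$. Both occur infinitely often. Therefore $\langle x_n,e_0\rangle$ does not converge. $\square$

*Remark 1.* The clock must slow down through long gaps and speed up before short intervals. By (3.7), this is achieved by changing the balance between the two steps of (1.1). We do not claim that (i) is necessary when both parameter sequences are constant, or when $H$ is finite-dimensional.

Sufficiency carries over to the scheme with powers.

**Theorem 3.2.** *Let $T_1,\dots,T_N:C\to C$ be asymptotically $\kappa$-strict pseudo-contractions with a common sequence $\{k_n\}$ satisfying $\sum(k_n-1)<\infty$. Assume $\mathcal F\ne\emptyset$, (B1) and (B2). Suppose that the order has no relay, and that there is $D$ such that every use of an index is within distance $D$ of another use of the same index. Put*
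$$h(n)=\#\{m\le n:i(m)=i(n)\}.$$
*Then the sequence obtained from (1.1) by replacing $T_{i(n)}$ with $T_{i(n)}^{h(n)}$ converges weakly to a point of $\mathcal F$.*

*Proof.* Inequality (3.1) holds for $T_{i(n)}^{h(n)}$, with $k_{h(n)}^2\|x_n-w\|^2$ as the first term on the right. Inequality (3.2) is unchanged. Each exponent occurs $N$ times, so $\sum_n(k_{h(n)}-1)<\infty$. As before we obtain (P1), (P2), the relation $x_n-T_{i(n)}^{h(n)}x_n\to0$, and the membership of all weak cluster points in $\Omega$.

The nearest other use of $i(n)$ is within distance $D$ and has exponent $h(n)\pm1$. Let $h$ be the smaller of the two exponents, and let $L$ be a common Lipschitz constant for all the powers (Lemma 2.2). By (P2), both $x_n-T_{i(n)}^hx_n$ and $x_n-T_{i(n)}^{h+1}x_n$ tend to zero. Hence
$$\|x_n-T_{i(n)}x_n\|\le\|x_n-T_{i(n)}^{h+1}x_n\|+L\|T_{i(n)}^hx_n-x_n\|\longrightarrow0.$$
Lemma 2.2 gives (P3), and Lemma 2.3 completes the proof. $\square$

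For the cyclic order, Theorem 3.2 gives the weak convergence in [12, Theorem 3.1]. The criterion is also easy to apply to orders with unbounded gaps.

**Corollary 3.3.** *Statement (ii) of Theorem 3.1 holds in each of the following cases:*

(1) *$N\le2$;*

(2) *there is $D$ such that, for every $a<N$, each interval containing $D$ uses of $a+1$ contains a use of $a$.*

*For $N=3$ and a nondecreasing sequence of positive integers $\ell_k$, the concatenation of the words $1^{\ell_k}2^{\ell_k}3^{\ell_k}$ satisfies (ii) if and only if $\{\ell_k\}$ is bounded.*

*Proof.* In a relay, (R1) and (R2) force $|S|\ge2$. If $N=2$, then (R2) also forces $b_j=b_{j+1}$ for all $j$, which is impossible.

In case (2), an interval with $D^N$ uses of $\max S$ uses all smaller indices. This contradicts (R2) at any $j$ with $b_j=\max S$, once $M$ is large.

For the last assertion, a bounded sequence falls under (2). If $\ell_k\to\infty$, sufficiently late consecutive runs form a relay. $\square$

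*Remark 2.* Case (2) places no bound on how rarely the higher indices are used. On the other hand, the last assertion shows that gaps growing arbitrarily slowly can destroy weak convergence. This includes quasi-cyclic orders with $\sum1/\ell_k=\infty$.

Definition 1.2 quantifies over an infinite sequence $(b_j)$. This cannot be avoided.

**Corollary 3.4.** *For $N=3$, the orders satisfying (ii) of Theorem 3.1 form a non-Borel subset of $\{1,2,3\}^{\mathbb N}$.*

*Proof.* The set of trees on $\mathbb N$ having an infinite branch is not Borel [9, Section 27.A]. We reduce it continuously to the set of orders with a relay.

Number all finite sequences $\sigma$ of integers bijectively by positive integers $\#\sigma$. For $\sigma$ of length $m$, put $k=\#\sigma$ and
$$X=1^k3^k2^k3^k,\qquad Y=1\,3^k\,2\,3^k,\qquad w_\sigma=XY^{\#(\sigma|1)}\,XY^{\#(\sigma|2)}\cdots XY^{\#(\sigma|m)} .$$
Given a tree, run through all $\sigma$ in order. Write $123\,w_\sigma$ if $\sigma$ belongs to the tree, and write $123$ otherwise. The resulting order depends continuously on the tree.

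Suppose that the tree has an infinite branch, and let $\sigma$ run through its initial segments. Cut each $X$ into its four runs, and cut each $Y$ as
$$1\,3^{\lfloor k/2\rfloor},\qquad3^{\lceil k/2\rceil},\qquad2\,3^{\lfloor k/2\rfloor},\qquad3^{\lceil k/2\rceil}.$$
Label the pieces of $X$ by $1,3,2,3$ and those of $Y$ by $3,3,3,3$. Any two adjacent pieces omit $1$ or $2$, and the sequence of labels depends only on the branch. This is a relay.

Conversely, suppose that there is a relay, and take $M\ge3$. By (R2), the union of the $W_j$ contains no whole separator $123$, so it meets only one word $w_\sigma$. Also, no $W_j$ contains a whole factor $X$, $Y$ or $123$, so each $W_j$ meets at most two factors.

Since $|S|\ge2$, we may choose $c\in S\cap\{1,2\}$ and $j_1<j_2<\cdots$ with $b_{j_p}=c$, with a different label occurring between each $j_p$ and $j_{p+1}$. For $M>j_{p+1}$, (R1) forces $W_{j_1},\dots,W_{j_{p+1}}$ to meet the runs of $c$ in distinct factors $X$. Consequently the $p$-th power $Y^{\#(\sigma|l)}$ after the first of these factors has exponent at most $2j_{p+1}$.

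The tree therefore contains arbitrarily long chains of successive nodes whose $p$-th node has number at most $2j_{p+1}$. A diagonal argument gives an infinite branch. $\square$
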